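# RARE-EVENT SIMULATION OF BLACK-BOX CONVEX LOSSES UNDER LAPLACE RISK FACTORS: THE OPTIMAL COST EXPONENT, WITH APPLICATIONS TO VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang and Shahabuddin (2003) gave a logarithmically efficient estimator for the tail of a fixed, delta-hedged quadratic loss in multivariate Laplace risk factors. We treat every convex loss, available only through evaluations, and let the number $m$ of factors grow freely. For tail probabilities at most $p$, we determine the worst-case number of evaluations needed to make the mean absolute error a small fixed fraction of $p$. It is $p^{-\gamma+o(1)}$, where $\gamma$ is an explicit function of the limit of $m/\ln(1/p)$. The exponent is zero exactly when that limit is zero. It never exceeds $1/4$, which is its value in high dimension. An unbiased splitting estimator attains it. We also correct and sharpen the tail formula for the quadratic loss.

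## 1 INTRODUCTION

We study the estimation of the small probability that a function of many random inputs exceeds a threshold, when each evaluation of the function is expensive. The motivating case is value-at-risk, where an evaluation means repricing a portfolio.

Glasserman, Heidelberger and Shahabuddin (2000, 2002) built importance sampling methods from a quadratic approximation to the loss, for normal and for $t$ risk factors. Huang and Shahabuddin (2003) did so for multivariate Laplace factors. Their Theorem 5.1 gives the decay rate of the tail of a delta-hedged quadratic, and from it they obtain an asymptotically logarithmically efficient estimator. This guarantee concerns the approximation rather than the actual loss. It also holds the portfolio and the dimension fixed.

Later work has widened the class of functions. Huang and Shahabuddin (2004), and Deo and Murthy (2021) for asymptotically homogeneous black-box losses, prove logarithmic efficiency in a fixed dimension. For Gaussian inputs, Li et al. (2026) and Wang, Katsevich and Tong (2026) obtain bounded relative error after localization, the latter with explicit dependence on the dimension. Both need a unique, non-degenerate most likely point and the curvature of the event there. We know of no earlier determination of the best possible cost for general convex losses under Laplace factors when the dimension grows.

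This paper determines that cost. Let $r_p$ and $R_p$ be the upper $p$-quantiles of one standardized factor and of the length of the standardized factor vector. Let $1/K$ be the fraction of the sphere of radius $R_p$ that lies beyond a hyperplane at distance $r_p$ from its center. Our main result, Theorem 4.3, says that $K$ evaluations are necessary and sufficient, within a factor $p^{-o(1)}$ that is uniform in the dimension $m$. Theorem 4.5 evaluates $K$, with two consequences.

- A cost of $p^{-o(1)}$ is possible for all convex losses if and only if $m=o(\ln(1/p))$.
- In every dimension $p^{-1/4-o(1)}$ evaluations suffice, and $1/4$ is the best such exponent.

The second consequence depends on the heavy tails. With normal factors in high dimension, no method improves on the order $1/p$ of standard simulation.

The estimator starts on a large sphere and moves inward along a time-reversed Brownian chain. It splits in two each time the hazard function of the radius falls by $\ln 2$. Several ingredients are borrowed. Working on the hazard scale follows Huang and Shahabuddin (2003). Splitting is classical (see Glasserman et al. 1999, Botev and Kroese 2012). Estimating a reciprocal probability by counting trials is as in Karp, Luby and Madras (1989). Judging an estimator by its mean absolute error, through truncation, follows Chatterjee and Diaconis (2018). The lower bound hides a random cap in a ball, a device from the oracle theory of convex bodies (see Brieden et al. 2001). What is new is the inward scheme and the proof that it matches this lower bound.

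The results have limits. The main theorem needs convexity and counts only evaluations of the loss. In high dimension it controls the mean absolute error, not the variance. Its lower bound does not apply to methods that are given a formula for the loss. Its $p^{-o(1)}$ factor is large at practical values of $p$, and we report no experiments.

## 2 A GENERAL PROBLEM

Let $X=\sqrt B Z$, where $B$ is exponential with rate 1 and $Z$ is an independent standard normal vector in $\mathbb R^m$. We assume $m\ge4$; a smaller model can be padded with unused factors. Each coordinate satisfies $P(X_1>r)=\frac12e^{-\sqrt2r}$ for $r\ge0$.

Write $X=RU$, where $R=|X|$. The direction $U$ is independent of $R$ and has the uniform law $\sigma$ on the unit sphere. Put
$$\bar F(\rho)=P(R>\rho),\qquad \Lambda(\rho)=-\ln\bar F(\rho),\qquad c(z)=P(U_1>z).$$
For $0<p\le1/8$ let $t=\ln(1/p)$, $r_p=(t-\ln2)/\sqrt2$ and $R_p=\Lambda^{-1}(t)$. Then $P(X_1>r_p)=P(R>R_p)=p$ and $r_p<R_p$. Define
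$$K(m,p)=\frac1{c(r_p/R_p)}. \tag{1}$$

Given a convex $h:\mathbb R^m\to\mathbb R$ and a threshold $y$, we wish to estimate
$$\alpha=P(X\in A),\qquad A=\{x:h(x)>y\}.$$
An algorithm may evaluate $h$ at points chosen randomly and adaptively. Call it *$\epsilon$-accurate at level $p$* if its output satisfies $E|\hat\alpha-\alpha|\le\epsilon p$ for every convex $h$ with $\alpha\le p$. Its cost is the supremum, over these $h$, of the expected number of evaluations. Let $N(m,p,\epsilon)$ be the infimum of the costs of such algorithms. Section 5.3 removes the need to know $p$.

Convexity enters through two facts. First, by separation, every $x\in A$ is on the boundary of a closed half-space contained in $A$. Hence, if $\alpha\le p$, every $x\in A$ has $|x|\ge r_p$. Second, since the origin is then outside $A$,
$$x\in A,\ s\ge1\quad\Longrightarrow\quad sx\in A. \tag{2}$$

## 3 PRELIMINARIES

### 3.1 The Hazard Function of the Radius

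**Lemma 3.1** *(a) $\Lambda(\rho)$ is convex in $\rho$ and concave in $\rho^2$.*

*(b) $\bar F(r_p)\le2pD$, where $D=(e(1+t/m))^m$.*

*(c) $K(m,p)$ is non-increasing in $p$.*

*Proof.* (a) We have $\bar F(\rho)=E\exp(-\rho^2/|Z|^2)$, which is log-convex in $\rho^2$ by Hölder's inequality. The density of $R$ is proportional to
$$\rho\int_0^\infty w^{m/2-2}e^{-w/2-\rho^2/w}\,dw.$$
The integrand is jointly log-concave, since $m\ge4$. Marginals of log-concave functions are log-concave (Prékopa 1973). So the density is log-concave, and hence so is $\bar F$.

(b) As in Huang and Shahabuddin (2003), $\sqrt2R\le B+|Z|^2/2$. The right side has moment generating function at most $(1-\theta)^{-m}$ for $0<\theta<1$. Put $v=t-\ln2$ and $\theta=v/(v+m)$. Chernoff's bound gives $\bar F(r_p)\le(1+v/m)^me^{m-v}\le2pD$.

(c) We have $r_p/R_p=(1-t^{-1}\ln2)\,\Lambda(R_p)/(\sqrt2R_p)$. By (a), this is non-decreasing in $t$. ∎

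### 3.2 Spherical Caps and Brownian Motion

The density of $U_1$ is proportional to $(1-u^2)^{(m-3)/2}$ and is at most $\sqrt{m/(2\pi)}$. For $0<z<1$, the substitution $1-u^2=(1-z^2)(1-v^2)$ gives
$$c(z)=(1-z^2)^{(m-1)/2}\,E\frac{U_1^+}{\sqrt{U_1^2+z^2(1-U_1^2)}}.$$
The fraction is at most 1. It is at least $1/(1+2z\sqrt m)$ on $\{U_1\ge1/(2\sqrt m)\}$, an event of probability at least $1/4$. Hence
$$\frac{(1-z^2)^{(m-1)/2}}{4(1+2z\sqrt m)}\le c(z)\le\frac12(1-z^2)^{(m-1)/2}. \tag{3}$$
Since $c$ is log-concave and $c(0)=1/2$, it follows that for $z,z'\ge0$,
$$c(z+z')\le2c(z)c(z')\le c(z)e^{-mz'^2/4}. \tag{4}$$

Define radii $\rho_j$ by $\Lambda(\rho_j)=j\ln2$, so that $\rho_0=0$. Let $W$ be Brownian motion in $\mathbb R^m$ started at the origin. For $j\ge1$, let $\tau_j$ be the first time that $|W|=\rho_j$, and put $V_j=W(\tau_j)/\rho_j$.

The $V_j$ form a Markov chain with uniform marginals. For $j<k$, the density of $V_k$ given $V_j=u$, with respect to $\sigma$, is the Poisson kernel
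$$\frac{1-\beta^2}{(1-2\beta\,u\cdot v+\beta^2)^{m/2}},\qquad\beta=\rho_j/\rho_k. \tag{5}$$
It is symmetric in $u$ and $v$, so the reversed chain has the same kernels.

Baernstein and Taylor (1976) proved the following rearrangement inequality. If $g$ is bounded and non-decreasing, then $\int_S\int_{S'}g(u\cdot v)\,d\sigma\,d\sigma$ does not decrease when $S,S'$ are replaced by caps $S_*,S'_*$ of the same measures, both centered at $(1,0,\dots,0)$. Applied to (5), this gives
$$P(V_j\in S,\ V_k\in S')\le P(V_j\in S_*,\ V_k\in S'_*). \tag{6}$$

Finally, start $W$ at any $x$ with $|x|\le\rho$, and let $\tau$ be its exit time from the ball of radius $\rho$. Then $E\tau\le\mu:=\rho^2/m$ for every such $x$. The Markov property gives $E\tau^i\le i!\mu^i$, so $P(\tau>\theta\mu)\le2e^{-\theta/2}$. A one-dimensional Brownian motion exceeds $\theta\sqrt\mu$ before time $\theta\mu$ with probability at most $e^{-\theta/2}$. Therefore
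$$P\big(W_1(\tau)-x_1>\theta\rho/\sqrt m\big)\le3e^{-\theta/2},\qquad\theta>0. \tag{7}$$

## 4 THE HAZARD FUNCTION SPLITTING APPROACH

### 4.1 The Estimator and Its Second Moment

Let $p=2^{-n}$ with $n\ge3$, so that $\rho_n=R_p$. Let $h$ be convex with $\alpha\le p$. Put
$$A_j=\{u:|u|=1,\ \rho_ju\in A\},\qquad a_j=\sigma(A_j).$$
By (2), $R>\rho_j$ and $U\in A_j$ imply $X\in A$. Hence
$$a_j\le2^jp,\qquad\sum_{j=1}^n2^{-j-1}a_j\le p. \tag{8}$$

Start one particle at level $n$, with a uniform direction. A particle at level $j$ *survives* if its direction is in $A_j$. A survivor at level $j\ge2$ has two children at level $j-1$. Their directions are independent steps of the reversed chain from the direction of the parent.

For each survivor $v$, at level $j$ and with direction $u$, generate two independent quantities.

- Draw $R'$ from the law of $R$ given $\rho_{j-1}<R\le\rho_j$, and set $\xi_v=I(R'u\in A)$.
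- Run independent copies of the forward chain from $V_j=u$, until one has $V_i\in A_i$ for all $j<i\le n$. Let $G_v$ be the number of copies run.

Also let $\xi_0=I(X'\in A)$, where $X'$ has the law of $X$ given $R>\rho_n$. The estimator is
$$T=p\Big(\xi_0+\sum_{j=1}^nT_j\Big),\qquad T_j=\sum_{\text{survivors }v\text{ at level }j}G_v\xi_v. \tag{9}$$
It uses $h$ only to test membership in $A$.

Given $u$, the count $G_v$ is geometric with success probability
$$q_j(u)=P(V_i\in A_i\text{ for all }j<i\le n\mid V_j=u).$$

**Lemma 4.1** *For $1\le j\le n$ and $u\in A_j$, $q_j(u)\ge q:=1/(26n^2)$.*

*Proof.* We may assume $j<n$. By Lemma 3.1(a), $\rho_j$ is concave in $j$ and $\rho_j^2$ is convex in $j$. Thus $\rho_{n-1}^2\le(1-1/n)\rho_n^2$, and
$$\rho_{j+1}-\rho_j\ge\rho_n-\rho_{n-1}\ge d:=\frac{\rho_n}{2n}.$$

Start $W$ at $x=\rho_ju$. Choose a unit vector $\nu$ with $\{z:\nu\cdot(z-x)\ge0\}\subset A$, and put $Y(s)=\nu\cdot(W(s)-x)$. The motion leaves the ball of radius $d$ about $x$ at a uniform point, and no later than $\tau_{j+1}$. Since $Y^+$ is a submartingale,
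$$EY^+(\tau_{j+1})\ge d\,EU_1^+=d\,\frac{EZ_1^+}{E|Z|}\ge\frac d{\sqrt{2\pi m}}.$$

Let $\zeta$ be the first time $s\ge\tau_{j+1}$ with $Y(s)\le0$. We have $EY(\tau_n)^2=E\tau_n\le\rho_n^2/m$. Optional stopping and the Cauchy–Schwarz inequality give
$$EY^+(\tau_{j+1})=E[Y(\tau_n);\,\zeta>\tau_n]\le\frac{\rho_n}{\sqrt m}\,P(\zeta>\tau_n)^{1/2}.$$
Hence $q_j(u)\ge P(\zeta>\tau_n)\ge1/(8\pi n^2)\ge q$. ∎

**Theorem 4.2** *Let $h$ be convex and $\alpha\le p=2^{-n}\le1/8$. Then $ET=\alpha$, one sample of $T$ takes at most $2n+6$ evaluations on average, and*
$$ET^2\le260\,n^2D\,p\,\alpha. \tag{10}$$

*Proof.* Imagine that directions are assigned to the whole binary tree. There are $2^{n-j}$ nodes at level $j$, and the directions along the branch to any one of them have the law of $(V_n,\dots,V_j)$.

Given that its own direction is $u$, such a node is a survivor with probability $I(u\in A_j)q_j(u)$. The mean $1/q_j(u)$ of $G_v$ cancels the second factor. By (2), $R'u\in A$ already implies $u\in A_j$. Therefore
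$$pET_j=2^{-j}P(R'U\in A)=P(X\in A,\ \rho_{j-1}<R\le\rho_j).$$
Adding these and $pE\xi_0=P(X\in A,R>\rho_n)$ gives $ET=\alpha$.

The same calculation and (8) give $E\sum_vG_v=\sum_j2^{n-j}a_j\le2$, where $v$ runs over all survivors. A survivor causes at most $3+(n-1)G_v\le(n+2)G_v$ evaluations. The root and $\xi_0$ need two more. This proves the cost bound.

Survivors occur only at levels with $\rho_j\ge r_p$. So $T/p$ is a sum of at most $1+2\bar F(r_p)/p\le5D$ terms. Also $E(G_v^2\mid u)\le(2/q)E(G_v\mid u)$. By the Cauchy–Schwarz inequality,
$$ET^2\le5Dp^2\,E\Big(\xi_0+\sum_vG_v^2\xi_v\Big)\le5Dp^2\cdot\frac2q\cdot\frac\alpha p,$$
which is (10). ∎

If $m=o(t)$, then $\ln D=o(t)$. If also $\ln\alpha\sim\ln p$, then (10) gives $\ln ET^2\sim2\ln\alpha$. This is asymptotic logarithmic efficiency in the sense of Huang and Shahabuddin (2003), for all convex losses. That regime is the easy one: directional simulation (Bjerager 1988) is also efficient there, since its samples are at most $\bar F(r_p)$. The splitting matters for larger $m$.

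### 4.2 The Optimal Number of Evaluations

**Theorem 4.3** *There is an absolute constant $C$ such that, for all $m\ge4$, $0<p\le1/8$ and $0<\epsilon\le1/24$,*
$$\tfrac14K(m,p)\le N(m,p,\epsilon)\le K(m,p)\,(t/\epsilon)^{Ct^{2/3}},\qquad t=\ln(1/p).$$
*The upper bound is attained by an average of independent samples of the unbiased estimator (9). The lower bound holds even if an evaluation also reveals all subgradients at the point.*

For the upper bound we need a lemma. It says that few survivors have an ancestor whose expected number of surviving descendants is much larger than $K(m,p)$.

**Lemma 4.4** *Let $p=2^{-n}$, $m\ge36t^{2/3}$, $\theta\ge2$ and $H=K(m,p)\exp(5\theta t^{2/3})$. Let $1\le j<k\le n$, let $\sigma(S)\le2^jp$, and put $\varphi_k(v)=P(V_j\in S\mid V_k=v)$. Then*
$$P\big(V_j\in S,\ 2^{k-j}\varphi_k(V_k)>H\big)\le4e^{-\theta/2}\,2^jp.$$

*Proof.* (of Lemma 4.4) If $\theta>t^{1/3}$, then $H\ge2^n$ and the event is empty. So assume $\theta\le t^{1/3}$.

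Put $\eta=2\theta t^{-1/3}$ and $\rho'=\rho_k/(1+\eta)$. Concavity in $\rho^2$ gives $\Lambda(\rho')\ge\Lambda(\rho_k)/(1+\eta)^2\ge\Lambda(\rho_k)-2\eta t$. That is,
$$\bar F(\rho')\le2^{-k}\exp(4\theta t^{2/3}). \tag{11}$$
If $\rho'\le\rho_j$, then (11) gives $2^{k-j}\le H$, and the event is again empty. So assume $\rho_j<\rho'<\rho_n$.

Since $2^jp\le1/2$, there is $s\ge0$ with $c(s/\rho_j)=2^jp$. Put $s'=s+2\theta\rho_k/\sqrt m$. We claim that
$$c(s'/\rho_k)\ge2^kp/H. \tag{12}$$

*Case 1: $s\ge t^{1/3}\rho_k/\sqrt m$.* Then $s'\le(1+\eta)s$. Consider
$$g(\rho)=\bar F(\rho)\,c(s/\rho).$$
The first factor is log-concave by Lemma 3.1(a). So is the second, because $\ln c$ is concave and non-increasing and $s/\rho$ is convex in $\rho$.

We have $g(\rho_j)=p$. Since $P(X_1>s)\ge g(\rho_j)$, it follows that $s\le r_p$. Hence $g(\rho_n)\ge p/K(m,p)$. By log-concavity, $g(\rho')\ge p/K(m,p)$ as well. Now (11) gives
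$$c(s'/\rho_k)\ge c(s/\rho')=\frac{g(\rho')}{\bar F(\rho')}\ge\frac{2^kp}H.$$

*Case 2: $s<t^{1/3}\rho_k/\sqrt m$.* Then $s'/\rho_k\le3t^{1/3}/\sqrt m\le1/2$. Using (3) and $t^{1/3}\ge\theta\ge2$,
$$c(s'/\rho_k)\ge\frac{\exp(-9t^{2/3})}{4(1+6t^{1/3})}\ge\exp(-10t^{2/3})\ge\frac1H.$$
As $2^kp\le1$, this completes the proof of (12).

Let $S'=\{v:2^{k-j}\varphi_k(v)>H\}$. The mean of $\varphi_k$ is $\sigma(S)$, so Markov's inequality gives $\sigma(S')\le2^kp/H$. By (6) and (12), the probability in the lemma is at most $P(V_j\in S_*,\ W_1(\tau_k)>s')$. This is in turn at most
$$P\Big(W_1(\tau_j)>s+\frac{\theta\rho_k}{\sqrt m}\Big)+P\Big(V_j\in S_*,\ W_1(\tau_k)-W_1(\tau_j)>\frac{\theta\rho_k}{\sqrt m}\Big).$$
By (4), the first term is at most $2^jp\,e^{-\theta^2/4}\le2^jp\,e^{-\theta/2}$. By (7) and the strong Markov property, the second is at most $3e^{-\theta/2}2^jp$. ∎

*Proof.* (of Theorem 4.3)

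*Upper bound.* Round $p$ up to a power of 2 and halve $\epsilon$. By Lemma 3.1(c), this affects only the constant $C$. So let $p=2^{-n}$, and let $\bar T$ be the average of $M$ independent samples of $T$.

Suppose first that $m<36t^{2/3}$. By (10), $E|\bar T-\alpha|\le\epsilon p$ for
$$M=\lceil260n^2D/\epsilon^2\rceil. \tag{13}$$
Here $\ln D\le36t^{2/3}(1+\ln(1+t))$, so the cost $(2n+6)M$ is within the stated bound.

Now suppose that $m\ge36t^{2/3}$. Fix $j$ and take $S=A_j$ in Lemma 4.4, as (8) permits. Call a node at level $j$ *good* if, for every $k>j$, the direction $V_k$ of its ancestor at level $k$ satisfies $2^{k-j}\varphi_k(V_k)\le H$. Write $T_j=T_j'+T_j''$, where $T_j'$ is the contribution of the good nodes. Lemmas 4.1 and 4.4 give
$$ET_j''\le2^{n-j}\cdot q^{-1}\cdot n\cdot4e^{-\theta/2}2^jp=4nq^{-1}e^{-\theta/2}.$$

To bound $E(T_j')^2$, fix a node $v$ at level $j$ and condition on the directions along its branch. There are $2^{k-j-1}$ nodes at level $j$ whose branches separate from that of $v$ just below level $k$. Each has its direction in $A_j$ with conditional probability $\varphi_k(V_k)$.

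So, if $v$ is good, the other nodes contribute at most $nH/(2q)$ to the conditional mean of $T_j$. Their contribution is conditionally independent of $G_v$ and $\xi_v$. Summing over $v$ and using (8),
$$E(T_j')^2\le2^{n-j}a_j\Big(\frac2{q^2}+\frac{nH}{2q^2}\Big)\le\frac{nH}{q^2}.$$

For $\xi_0$ and the $T_j'$, bound the mean absolute error of the average by its standard deviation. For the $T_j''$, bound it by twice the mean. This yields
$$\frac{E|\bar T-\alpha|}p\le\frac1{\sqrt M}+\frac nq\Big(\sqrt{\frac{nH}M}+8ne^{-\theta/2}\Big)\le27n^{7/2}\sqrt{\frac HM}+208n^4e^{-\theta/2}.$$
The right side is at most $\epsilon$ for
$$\theta=2\ln(416n^4/\epsilon),\qquad M=\lceil54^2n^7H/\epsilon^2\rceil. \tag{14}$$
The cost $(2n+6)M$ is again within the stated bound.

*Lower bound.* Put $r=r_{p/3}$, $\rho=R_{p/3}$ and $y=0$. For a unit vector $\nu$, consider the convex functions
$$h_0(x)=(|x|-\rho)^+,\qquad h_\nu(x)=\max\{h_0(x),\ |\nu\cdot x|-r\}.$$
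For $h_0$ we have $\alpha=p/3$. For $h_\nu$ we have $2p/3\le\alpha\le p$. By Markov's inequality, an $\epsilon$-accurate algorithm has $P(\hat\alpha\ge p/2)\le1/4$ on $h_0$, and $P(\hat\alpha\ge p/2)\ge3/4$ on each $h_\nu$.

If $|\nu\cdot x|<(r/\rho)|x|$, then $|\nu\cdot x|-r<(r/\rho)(|x|-\rho)\le h_0(x)$. So the two functions agree on this open cone. They also agree near the origin.

Choose $\nu$ uniformly, and run the algorithm on $h_0$ and on $h_\nu$ with the same random numbers. The runs coincide unless the run on $h_0$ evaluates a non-zero point outside the cone. That run is independent of $\nu$. So each of its points is outside the cone with probability at most
$$2c(r/\rho)=2/K(m,p/3)\le2/K(m,p).$$
The runs must differ with probability at least $1/2$. Hence the expected number of evaluations on $h_0$ is at least $K(m,p)/4$. ∎

### 4.3 The Cost Exponent

For $0<\kappa<\infty$, let $u>1$ be the unique positive root of $u-\frac\kappa2\ln(1+u/\kappa)=1$, and define
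$$\gamma(\kappa)=-\frac\kappa2\ln\Big(1-\frac1{u(u+\kappa)}\Big).$$
Set $\gamma(0)=0$ and $\gamma(\infty)=1/4$. At $\kappa=0.1$, $1$ and $10$, the values are about $0.065$, $0.166$ and $0.234$.

**Theorem 4.5** *Fix $0<\epsilon\le1/24$. If $p\to0$ and $m/\ln(1/p)\to\kappa\in[0,\infty]$, then*
$$N(m,p,\epsilon)=p^{-\gamma(\kappa)+o(1)}.$$
*Moreover $0<\gamma(\kappa)<1/4$ for $0<\kappa<\infty$, and $\sup_mN(m,p,\epsilon)=p^{-1/4+o(1)}$.*

*Proof.* For $\kappa=0$ the formula follows from Theorem 4.2. Otherwise, by Theorem 4.3 and (3),
$$\ln N(m,p,\epsilon)=-\frac{m-1}2\ln(1-z^2)+O\big(\ln(2+z\sqrt m)\big)+o(t),\qquad z=r_p/R_p. \tag{15}$$

Let $\kappa=\infty$. For each $\delta>0$, the probability that $|Z|^2/m$ differs from 1 by more than $\delta$ is $o(e^{-2t})$. Hence $R_p^2\sim mt$ and $z^2\sim t/(2m)$. So (15) equals $t/4+o(t)$.

Let $0<\kappa<\infty$. By Cramér's theorem and independence, $(B/t,|Z|^2/t)$ satisfies a large deviation principle with speed $t$ and rate
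$$b+\tfrac12\big(w-\kappa-\kappa\ln(w/\kappa)\big).$$
The infimum of the rate over $\{bw\ge v\}$ is continuous and strictly increasing in $v\ge0$. So $R_p^2/t^2$ tends to the maximum of $bw$ over the set where the rate is at most 1.

The Lagrange condition is $w=\kappa+2b$, and the constraint then gives $2b=u$. The maximum is therefore $u(u+\kappa)/2$. Thus $z^2\to1/(u(u+\kappa))$, and (15) equals $\gamma(\kappa)t+o(t)$.

Clearly $\gamma(\kappa)>0$. For the upper bound, put $x=u/\kappa$ and $v=1/(u(u+\kappa))$. From $\ln(1+x)\ge2x/(2+x)$ we get
$$\frac1\kappa=x-\tfrac12\ln(1+x)\le\frac{x(1+x)}{2+x}.$$
Hence $\kappa v\le1/(2+x)$ and $1-v\ge(4+3x)/(2+x)^2$. Since $-\ln(1-v)\le v/\sqrt{1-v}$,
$$\gamma(\kappa)\le\frac1{2\sqrt{4+3x}}<\frac14.$$
The last assertion follows by passing to subsequences along which $m/t$ converges in $[0,\infty]$. ∎

The two test functions in the lower bound can be used with any spherically symmetric density. For standard normal factors, $c(r_{p/3}/R_{p/3})\to p/3$ as $m\to\infty$. In that model, therefore, order $1/p$ evaluations are necessary in high dimension.

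## 5 APPLICATIONS TO VALUE-AT-RISK

### 5.1 The Value-at-Risk Problem

Let the change in the risk factors be multivariate Laplace with covariance matrix $\Sigma$, so that $\Delta S=\Sigma^{1/2}X$. Let $\Pi_0$ be the current portfolio value, and let $\Pi(s)$ be its value at the horizon when the factors equal $s$. The loss is
$$L=h(X)=\Pi_0-\Pi(S_0+\Sigma^{1/2}X).$$
The results of Section 4 apply to $P(L>y)$ whenever $\Pi$ is concave. They need no quadratic approximation, no delta-hedging and no condition on $\Sigma$.

This covers all portfolios of short European calls and puts, together with arbitrary linear positions. Indeed, the Black–Scholes call price, extended by zero to negative asset prices, is convex. So is the put price defined from it by parity. The four test portfolios of Huang and Shahabuddin (2003) are of this kind.

### 5.2 The Delta-Hedged Quadratic Approximation

After diagonalization, the delta-hedged approximation is a constant plus $Q=B\sum_i\lambda_iZ_i^2$. In this subsection $m\ge1$ is arbitrary.

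Theorem 5.1 of Huang and Shahabuddin (2003) states that $P(Q>y)\sim\sqrt{2\pi}\,y^{-1/4}e^{-\sqrt{2y/\lambda_1}}$. The exponent, which is all that their efficiency argument uses, is correct. The prefactor is not: for $m=1$, $P(Q>y)=e^{-\sqrt{2y/\lambda_1}}$ exactly.

Part (a) below gives the correct formula, with an estimator whose relative error vanishes. The formula is of a known type (see Zolotarev 1961, Hashorva, Korshunov and Piterbarg 2015, Ievlev 2026). Part (b) is a sharp, non-asymptotic form of the square-root decay that does not depend on the dimension.

**Theorem 5.1** *Let $\lambda_1=\dots=\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_m$ and $\lambda_1>0$.*

*(a) For fixed $\lambda_i$, as $y\to\infty$,*
$$P(Q>y)\sim\frac{\sqrt\pi\,d_0}{\Gamma(k/2)}\Big(\frac y{2\lambda_1}\Big)^{(k-1)/4}e^{-\sqrt{2y/\lambda_1}},\qquad d_0=\prod_{i>k}\Big(1-\frac{\lambda_i}{\lambda_1}\Big)^{-1/2}.$$
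*There is an unbiased estimator, using $m-k$ normal variables and a single one-dimensional integral, whose relative variance tends to zero.*

*(b) If $\lambda_m\ge0$, then for all $y\ge y_0>0$,*
$$P(Q>y)\le P(Q>y_0)^{\sqrt{y/y_0}},$$
*with equality when only $\lambda_1$ is non-zero.*

*Proof.* (a) Put $\eta=y/(2\lambda_1)$, $\psi(w)=e^wP(\chi_k^2>2w)$ and
$$J(s)=\int_0^\infty e^{-b-\eta/b}\,\psi(\eta/b-s)\,db.$$
For $i>k$, sample $Z_i$ with variance $(1-\lambda_i/\lambda_1)^{-1}$, and let $Y=\sum_{i>k}\lambda_iZ_i^2/(2\lambda_1)$. The likelihood ratio is $d_0e^{-Y}$, and $P(Q>y\mid Y)=e^YJ(Y)$. So $d_0J(Y)$ is unbiased.

As $w\to\infty$, $\psi(w)\sim w^{k/2-1}/\Gamma(k/2)$. Laplace's method at $b=\sqrt\eta$ gives, for each fixed $s$,
$$J(s)\sim\sqrt\pi\,\eta^{(k-1)/4}e^{-2\sqrt\eta}/\Gamma(k/2).$$
The ratio $\psi(w)/(1+|w|)^{k/2-1}$ is bounded above on $\mathbb R$, and bounded away from zero on $[0,\infty)$. Hence $J(s)/J(0)$ is at most a constant times $(1+|s|)^{|k/2-1|}$, uniformly in $y$. By dominated convergence, $J(Y)/J(0)\to1$ in mean square. Both assertions follow.

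(b) We use the S-inequality of Latała and Oleszkiewicz (1999). It concerns a symmetric convex set and a symmetric strip with equal standard Gaussian measure. After both are dilated by a factor $s\ge1$, the set has at least the measure of the strip. For $s\le1$ the inequality is reversed. We pass to the Laplace law by a standard single-crossing argument (compare Lewis and Thompson 1981).

Choose $\lambda$ with $P(Q>y_0)=e^{-\sqrt{2y_0/\lambda}}$, and put
$$f(w)=P\Big(\sum_i\lambda_iZ_i^2>w\Big)-P(\lambda Z_1^2>w).$$
Conditioning on $B=y/w$ gives
$$P(Q>y)-e^{-\sqrt{2y/\lambda}}=y\int_0^\infty f(w)w^{-2}e^{-y/w}\,dw.$$
The integral vanishes at $y=y_0$, so the continuous function $f$ has a zero $w_0>0$. By the S-inequality, $f\ge0$ on $(0,w_0)$ and $f\le0$ on $(w_0,\infty)$.

For $y\ge y_0$, the factor $e^{-(y-y_0)/w}$ is non-decreasing in $w$. So the integral at $y$ is at most $e^{-(y-y_0)/w_0}$ times the integral at $y_0$, which is zero. ∎

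### 5.3 The Splitting Algorithm

We close with the procedure for a convex loss when only $0<\alpha\le1/8$ is known. For $n=3,4,\dots$, put $p=2^{-n}$ and do the following.

1. Compute the radii $\rho_1,\dots,\rho_n$. Compute $M$ from (13) or (14), according to the size of $m$, with $\epsilon/32$ in place of $\epsilon$.
2. Form $16n+1$ independent averages, each of $M$ samples of (9), and take their median.
3. If the median is at least $p/4$, output it and stop.

A step of the kernel (5) from $u$ takes $O(m)$ operations. Draw a line through $\beta u$ with uniform direction. Choose one of its two intersections with the unit sphere, with probabilities that make the mean equal to $\beta u$. The result has density (5) by Malmheden's theorem (see Agranovsky, Khavinson and Shapiro 2010).

**Corollary 5.2** *Let $h$ be convex, $m\ge4$, $0<\alpha\le1/8$, $0<\epsilon\le1/24$ and $t=\ln(1/\alpha)$. With probability at least $3/4$, the procedure has relative error at most $\epsilon$ and uses at most $K(m,\alpha)(t/\epsilon)^{C't^{2/3}}$ evaluations. Here $C'$ is an absolute constant.*

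*Proof.* Consider a stage with $p\ge\alpha$. Each average is within $\epsilon p/8$ of $\alpha$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-2n}\le2^{-n-1}$. Thus all these stages are accurate with probability at least $7/8$.

On that event, a stage that does not stop has $\alpha<p/2$. So the procedure stops at a stage with $p\ge\alpha$. At that stage $\alpha\ge p/8$, and the error is at most $\epsilon\alpha$.

The cost bounds in the proof of Theorem 4.3, together with Lemma 3.1(c), bound the expected total cost of the stages with $p\ge\alpha$ by an expression of the stated form. That cost exceeds eight times its mean with probability at most $1/8$. ∎
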